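# Removing the Error Floor of Noisy, Clipped Multipliers by Optimal Matching

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study dual methods for a convex programme with $m$ constraints when the Lagrangian is minimised at a multiplier corrupted by errors that never decay. The errors are bounded, unobserved and do not depend on the posted multipliers. The corrupted multiplier is clipped to a known box, and only constraint values are fed back. Guarantees for subgradient methods then have a floor proportional to the largest error. For fixed $m$, we give a polynomial-time method whose expected duality gap after $k$ rounds is at most a multiple of the norm of the *average* error, plus $O(k^{-1/\max\{m,2\}}\log^{7/4}k)$. Zero-mean noise of unknown law therefore leaves no floor, however large its known bound. The exponent is optimal, and for $m\ge2$ it stays optimal when the errors and the costs are revealed. The proof rests on a new maximum principle for approximate optimal matchings.**

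***Index Terms*—approximate multipliers, dual decomposition, oracle complexity, optimal transport, max-weight scheduling.**

## I. Introduction

In a dual method, a coordinator posts a multiplier, an agent minimises the Lagrangian, and the coordinator measures the resulting constraint values. Valls and Leith [1] showed that the subgradient method with step size $\alpha$ tolerates errors of order $\alpha$ in the agent's multiplier. Reducing the step size does not, however, reduce channel noise or an agent's misreading of a price. We ask whether the problem can still be solved when the errors keep a fixed size.

The coordinator then receives exact subgradients of the dual function without knowing where they were taken. Averaging them optimises a smoothed dual function, which generally has a different maximiser. If the noise law is unknown, the smoothing cannot be inverted directly.

We show that the problem can be solved nonetheless, provided the errors do not react to the posted multipliers and the agent clips its multiplier to a known box. The coordinator posts random multipliers, so that those used by the agent are uniformly distributed inside each face of the box, whatever the errors are. A maximum-weight matching of the observed subgradients to a grid then recovers the dual function, one face at a time.

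Theorem 1 shows that the only lasting effect of the errors comes from their time average. Theorem 2 shows that the remaining rate, $k^{-1/\max\{m,2\}}$, is optimal up to a logarithmic factor. It also explains the usual floor: going below it by more than an absolute constant takes exponentially many rounds in $m$. We then treat unsynchronised agents, discrete actions, and a version without clipping for known uniform noise.

### A. Related Work

Subgradient and gradient methods with persistent errors are analysed in [1]–[4], and flows driven by subgradients at nearby points in [5]. These bounds depend on the size of the errors. Robust optimisation under input noise usually adopts the smoothed objective as its goal [6]. An unobserved error in a controlled input is known in statistics as a Berkson error [7], and its effect on learning a one-dimensional threshold is studied in [8]. We know of no earlier minimax rate for the present oracle in two or more dimensions.

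Several ingredients are borrowed. Randomising an input to make the output law insensitive to an offset is dithering [9]; our one-dimensional step is also close to the special regressor method [10]. By Brenier's theorem [11], the gradient of a convex function is determined by its law under a known absolutely continuous input law. This is used for identification in [12] and for unlinked regression in [13]. Our reconstruction is related to the discrete Monge–Ampère scheme of [18] and to transport with a boundary reservoir [19].

The estimate that we need is uniform and must hold for every Lipschitz convex function. The sharp statistical rates in [14], [15] assume smoothness or a finitely supported target. The general stability theorems in [16], [17] give Hölder estimates in integral norms. Lemma 2 gives a uniform estimate that is linear, up to a logarithm, in the displacement of the source points. Its proof is an energy argument in the style of De Giorgi and Moser.

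### B. Notation

We write $x^{(j)}$ for the $j$'th coordinate of $x$, $e_j$ for the $j$'th unit vector, and $[x]^+$ for the coordinatewise positive part. Unmarked norms, distances and Lipschitz constants refer to $\|\cdot\|_\infty$. The volume of $U$ is $|U|$, and coverings and partitions are understood up to null sets. Constants $\kappa_d$ depend only on their subscript and may change from line to line. We set
$$\omega(r):=r\log(3+1/r),\qquad \varepsilon_k:=k^{-1/\max\{m,2\}}(\log k)^{7/4}.$$
The function $\omega$ is increasing and concave.

## II. Preliminaries

### A. Problem Setup

Let $C$ be compact and convex, and let $f,g^{(1)},\dots,g^{(m)}$ be continuous and convex on $C$. Problem $\mathcal P$ is
$$\underset{z\in C}{\text{minimise}}\ \ f(z)\qquad\text{subject to}\ \ g(z)\preceq0 .$$
Its value is $f^\star$, its Lagrangian is $L(z,\lambda)=f(z)+\lambda^Tg(z)$, and $q(\lambda)=\min_{z\in C}L(z,\lambda)$. Let $\bar g\ge\max_{z\in C}\|g(z)\|_1$. Then $q$ is concave and $\bar g$-Lipschitz on $\mathbb R^m$.

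Fix a box $K=[0,R]^m$. For $z\in C$ and $\lambda\in K$ define
$$\operatorname{gap}(z,\lambda):=f(z)+R\|[g(z)]^+\|_1-q(\lambda).$$

**Assumption 1.** *The Slater condition holds, and some dual optimum satisfies $\|\lambda^\star\|\le R/2$.*

A suitable $R$ can be computed from a Slater point [20]. Assumption 1 gives $f(z)+\frac R2\|[g(z)]^+\|_1\ge f^\star\ge q(\lambda)$. Hence a gap of at most $\epsilon$ implies
$$|f(z)-f^\star|\le\epsilon,\qquad \|[g(z)]^+\|_1\le2\epsilon/R,\qquad f^\star-q(\lambda)\le\epsilon.\tag{1}$$

### B. Noisy Multipliers

In round $t=1,\dots,k$ the coordinator posts any $\lambda_t\in\mathbb R^m$. The agent computes
$$\mu_t=\Pi_K(\lambda_t+\xi_t),\qquad z_t\in\arg\min_{z\in C}L(z,\mu_t),\tag{2}$$
where $\Pi_K$ clips each coordinate to $[0,R]$ and ties are broken arbitrarily.

The coordinator observes only $g(z_t)$. After $k$ rounds it outputs $\hat\lambda\in K$ and a probability vector $w$, which defines the mixture $\hat z=\sum_tw_tz_t$.

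**Assumption 2.** *The errors $\xi_1,\dots,\xi_k$ are fixed before the coordinator draws its random numbers, and $\|\xi_t\|\le\sigma$ for all $t$.*

The errors are otherwise arbitrary. Random errors independent of the coordinator's random numbers are covered by conditioning. We write $\bar\xi=\frac1k\sum_t\xi_t$. The coordinator knows only $m,k,R,\sigma$ and $\bar g$.

### C. Classical Subgradient Method

Consider the update $\lambda_{t+1}=\Pi_K(\lambda_t+\alpha g(z_t))$ with $\lambda_1=0$. Since $\|\mu_t-\lambda_t\|\le\sigma$, we have $L(z_t,\lambda_t)\le q(\lambda_t)+2\bar g\sigma$. With $\alpha=R\sqrt{m/k}/\bar g$, the usual telescoping argument shows that the running averages satisfy
$$\operatorname{gap}\le2\bar g\sigma+\bar gR\sqrt{m/k}.\tag{3}$$

Zero-mean noise still biases this update. Take $q(x)=-\max\{x-a,(a-x)/3\}$ with $\sigma<a<R$, and noise uniform on $[-\sigma,\sigma]$. The mean of $g(z_t)$ vanishes at $\lambda_t=a-\sigma/2$, whereas $\lambda^\star=a$.

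### D. Matching Random Points

We use the minimax grid matching theorem of Leighton and Shor [21] and Shor and Yukich [22], in the transport form of [23].

**Lemma 1.** *Let $d\ge2$, and draw $N\ge1$ independent uniform points in $[0,1]^d$. Let $W$ be the least number such that the cube can be partitioned into $N$ sets of volume $1/N$, with every point of the $i$'th set within $W$ of the $i$'th sample. Then*
$$\mathbb EW\le\kappa_dN^{-1/d}\log^{3/4}(N+1).$$

The cited bounds hold outside an event of arbitrarily small polynomial probability, with logarithmic exponent $3/4$ for $d=2$ and $1/d$ for $d\ge3$. The bound in expectation follows because $W\le1$.

## III. Dual Method With Noisy Multipliers

### A. The Method

Rescale so that $R=\bar g=1$, and add a constant to $f$ so that $q(0)=0$. The constant affects neither the feedback nor the gap. Put $F=-q$ and $y_t=-g(z_t)$. Then $F$ is convex and $1$-Lipschitz, and $y_t\in\partial F(\mu_t)$. Let
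$$A=1+2\sigma,\qquad N_d=k\,3^{-m}A^{-d}.$$
On each face $S$ of $K$, we build a convex piecewise affine estimate $\hat F_S$ of $F$, defined on the affine hull of $S$.

*Step 1 (probing).* Choose every coordinate of every $\lambda_t$ independently. With probability $1/3$ each, it equals $-\sigma$, equals $1+\sigma$, or is uniform on $[-\sigma,1+\sigma]$. The first two choices fix the corresponding coordinate of $\mu_t$ at $0$ or $1$, and the third leaves it free. Each round thus selects a face $S_t$ containing $\mu_t$. Let $I_S=\{t:S_t=S\}$.

*Step 2 (edges).* Let $S$ be the edge from $a$ to $a+e_j$. Sort the slopes $y_t^{(j)}$, $t\in I_S$, in increasing order. For $s\in(0,1]$, let $\hat y(s)$ be the slope of rank $\lceil N_1(s+\sigma)\rceil$. Use the largest slope if there are too few, and zero if there are none. Set
$$\hat F_S(a+se_j)=\hat F(a)+\int_0^s\hat y(s')\,ds',$$
extended linearly beyond the endpoints. Here $\hat F(a)$ is the sum of the integrals $\int_0^1\hat y$ along a fixed increasing edge path from $0$ to $a$.

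*Step 3 (faces of dimension $d=2,\dots,m$).* Identify $S$ with $[0,1]^d$ and keep only the free coordinates of $y_t$. For a facet $S'$ of $S$, let $x_{S'}$ be the orthogonal projection of $x$ onto its hyperplane. Let $\rho_{S'}$ be the affine function that equals the distance to $S'$ on $S$. Define
$$B(x)=\max_{S'}\{\hat F_{S'}(x_{S'})-\rho_{S'}(x)\},\qquad \beta_t=\max_{x\in\partial S}\{x^Ty_t-B(x)\}.$$

Divide $S$ into $n^d$ equal cubes, where $n=\lceil N_d^{1/d}\rceil$. Find a maximum-weight matching, not necessarily perfect, between their centres $x$ and the indices $t\in I_S$, with weights $x^Ty_t-\beta_t-B(x)$. Linear programming duality gives numbers $\pi_x,\pi_t\ge0$ with
$$\pi_x+\pi_t\ge x^Ty_t-\beta_t-B(x).\tag{4}$$
Equality holds on matched pairs, and $\pi$ vanishes at unmatched vertices. Set
$$\hat\ell_t(x)=x^Ty_t-\beta_t-\pi_t,\qquad \hat F_S=\max\{B,\ \max_{t\in I_S}\hat\ell_t\}.$$

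*Step 4 (output).* Let $\hat\lambda$ minimise $\hat F_K$ on $K$. Estimate the cost of each response by $\hat f_t=\max_{x\in K}\{x^Ty_t-\hat F_K(x)\}$. Choose a probability vector $w$ minimising
$$\sum_tw_t\hat f_t+\Big\|\Big[\sum_tw_tg(z_t)\Big]^+\Big\|_1.\tag{5}$$

For fixed $m$, the computation consists of sorting and linear programmes of size polynomial in $k$.

### B. Convergence

Step 3 need not place any particular subgradient near its true location. The following maximum principle shows that the function it produces is nevertheless uniformly accurate.

**Lemma 2** (Maximum Principle)**.** *Let $D=[0,1]^d$ and $0<r\le1$. Let $P,Q:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz, and put $u=P-Q$. For $i$ in a finite set, let $P_i\le P$ and $Q_i\le Q$ be affine functions with constant difference $v_i=P_i-Q_i$.*

*Let $(U_i)$ and $(V_i)$ be two families, each consisting of disjoint measurable subsets of $[-r,1+r]^d$. Suppose that every point of $U_i$ is within $r$ of a point where $P_i=P$, and every point of $V_i$ is within $r$ of a point where $Q_i=Q$.*

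*(i) Suppose that $u\le0$ on $\partial D$, that the $U_i$ cover $\{x\in D:u(x)>0\}$, and that $|U_i|\le|V_i|$ whenever $v_i>0$. Then $\max_Du\le\kappa_d\,\omega(r)$.*

*(ii) Suppose instead that both families partition $D$ and that $|U_i|=|V_i|$ for all $i$. Then $\max_Du-\min_Du\le\kappa_d\,\omega(r)$.*

*Proof:* See Appendix A. ∎

Applying part (i) face by face gives the reconstruction error.

**Lemma 3** (Reconstruction)**.** *Let Assumption 2 hold, with $k\ge2$ and the normalisation above. Let $\Delta=\max_K|\hat F_K-F|$ and $h=\max_{x\in K}\min_t\|x-\mu_t\|$. Then*
$$\mathbb E\Delta\le8m\|\bar\xi\|+\kappa_mA\varepsilon_k,\qquad \mathbb Eh\le\kappa_mA\varepsilon_k .$$

*Proof:* See Appendix B. ∎

We can now state the main result, in the original units.

**Theorem 1.** *Consider problem $\mathcal P$ with responses (2), and let $k\ge2$. For every error sequence satisfying Assumption 2, Steps 1–4 give*
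$$\mathbb E\operatorname{gap}(\hat z,\hat\lambda)\le32m\,\bar g\,\|\bar\xi\|+\kappa_m\,\bar g\,(R+\sigma)\,\frac{(\log k)^{7/4}}{k^{1/\max\{m,2\}}}.\tag{6}$$

*Proof:* Normalise as above. Since $\mu_t\in K$, we have $f(z_t)=\max_{x\in K}\{x^Ty_t-F(x)\}$. Hence $|\hat f_t-f(z_t)|\le\Delta$ for every $t$.

Let $\Phi$ be the objective (5) with the true costs. The minimax theorem and the definition of $h$ give
$$\min\Phi=\max_{x\in K}\min_tL(z_t,x)\le\max_Kq+2h.\tag{7}$$
By convexity, $f(\hat z)+\|[g(\hat z)]^+\|_1\le\Phi(w)\le\min\Phi+2\Delta$. Also $q(\hat\lambda)\ge\max_Kq-2\Delta$. The gap is therefore at most $4\Delta+2h$, and Lemma 3 applies. ∎

Compared with (3), the largest error has been replaced by the average error. If the errors form a martingale difference sequence, then $\mathbb E\|\bar\xi\|\le\sigma\sqrt{m/k}$ and the first term of (6) is absorbed in the second. Their law may be unknown, vary with time and be correlated across coordinates.

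The gap of any mixture of responses is at most $2\bar gR$, so unbounded noise can be handled by truncation. For independent $N(0,s^2I)$ errors, take $\sigma=2s\sqrt{\log(mk)}$. The bound in Assumption 2 then fails with probability at most $2/(mk)$.

### C. Lower Bound

**Theorem 2.** *Fix $m,k\ge1$ and $R,\sigma,\bar g>0$. There is a zero-mean law on $[-\sigma,\sigma]^m$ with the following property. If the errors are drawn independently from it, then for every coordinator, possibly adaptive and randomised, some linear programme satisfying Assumption 1 has*
$$\mathbb E\operatorname{gap}(\hat z,\hat\lambda)\ \ge\ \mathbb E[f^\star-q(\hat\lambda)]\ \ge\ \frac{\bar g}{120}\min\{R,\ \sigma k^{-1/\max\{m,2\}}\}.$$
*For $m\ge2$, this holds even if $\xi_t$, $z_t$ and $f(z_t)$ are revealed after each round.*

*Proof:* See Appendix C. ∎

For fixed $m,R,\sigma$ and $\bar g$, the two theorems determine the minimax rate up to a factor $\log^{7/4}k$. Moreover, if $m\ge2$, $\sigma\le R$ and $k\le2^m$, the lower bound is at least $\bar g\sigma/240$. In that range no method improves the floor in (3) by more than an absolute constant.

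Neither the bias term in (6) nor the independence in Assumption 2 can be dropped.

**Proposition 1.** *Let $m=1$. For every $k$ and every coordinator, the worst-case value of $\mathbb E[f^\star-q(\hat\lambda)]$ is at least*

*(a) $\bar g\min\{b,R/5\}$ if the errors equal an unknown constant of size at most $b$;*

*(b) $\bar g\min\{\sigma/3,R/5\}$ if the law of $\xi_t\in[-\sigma,\sigma]$ may depend on $\lambda_t$, even when its conditional mean is zero.*

*Proof:* See Appendix C. ∎

## IV. Unsynchronised Agents

Consider the separable problem studied in [1], in which $f(z)=\sum_if_i(z_i)$, $g(z)=\sum_ig_i(z_i)$ and $z_i\in C_i$, with $\|g_i\|_1\le\bar g_i$. Each agent now has its own errors and answers only in some rounds.

Steps 2–4 use only the unordered collection of pairs $(S_t,g(z_t))$. Delays and reordering of the responses therefore do not change their output.

**Corollary 1.** *Suppose agent $i$ responds according to (2) in a predetermined set of $k_i\ge2$ rounds. Suppose its errors satisfy Assumption 2 and have average $\bar\xi_i$ over these rounds. If the coordinator eventually receives every value $g_i(z_{i,t})$, labelled by $i$ and $S_t$, then it can achieve*
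$$\mathbb E\operatorname{gap}\le\sum_i\bar g_i\big(32m\|\bar\xi_i\|+\kappa_m(R+\sigma)\varepsilon_{k_i}\big).$$

*Proof:* Run Steps 2 and 3 for each agent, and estimate its costs as in Step 4. Minimise the sum of the reconstructed functions, and solve (5) with one probability vector per agent. In (7), the inner minimum becomes a sum of minima, one for each agent. The proof of Theorem 1 then bounds the gap by the sum of the individual bounds. ∎

The responses must be observed separately, as the next example shows.

**Example 1.** Two agents choose $z_i\in[0,1]$, with $f_i=\theta_iz_i$ and $g_i=\frac14-z_i$. Agent $i$ plays $1$ if its multiplier exceeds $\theta_i$, and $0$ otherwise. Let $a=R/4$ and $b=\min\{\sigma/2,R/5\}$. Consider two systems, in which all signs are fair and independent.

- In the first, $\theta_1=\theta_2=a$. Agent 1 has no error and agent 2 has error $\pm2b$.
- In the second, $\theta_1=a-b$ and $\theta_2=a+b$. Both agents have error $\pm b$.

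In both systems, $z_1+z_2$ is $0$ for $\lambda\le a-2b$, a fair bit on $(a-2b,a]$, one plus a fair bit on $(a,a+2b]$, and $2$ beyond. Aggregate feedback cannot distinguish them. Their dual optima are $a$ and $a-b$, and each satisfies $f^\star-q(x)\ge|x-\lambda^\star|/2$. One of them therefore has expected dual error at least $b/4$, for every $k$.

## V. Max-Weight With Noisy Weights

Suppose that $C$ is the convex hull of a finite action set $X$, that $f$ and $g$ are affine, and that the agent always selects an action in $X$. Then (2) is a max-weight decision with corrupted weights, and $w$ is a time-sharing schedule. In this case the primal problem can be solved exactly.

**Corollary 2.** *Under Assumptions 1 and 2, there is a constant $c$, depending on the problem, $R$ and $\sigma$, such that $\hat z$ is feasible and optimal with probability at least $1-c(\|\bar\xi\|+\varepsilon_k)$.*

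*Proof:* Normalise as before, and regard $\Phi$ as a function of the weights on the set $X'\subseteq X$ of observed actions. It is polyhedral, so $\Phi-\min\Phi$ is at least a positive multiple of the $\ell_1$ distance to its set of minimisers. When $\Delta$ is smaller than this multiple, every minimiser of (5) minimises $\Phi$.

There are finitely many sets $X'$, so $\min\Phi$ has finitely many possible values, all at least $f^\star$. By (7), it equals $f^\star$ once $h$ is small enough. Hence there is $\epsilon_0>0$ such that $\Delta+h<\epsilon_0$ implies $\operatorname{gap}(\hat z,\lambda^\star)=0$. Now apply (1), Lemma 3 and Markov's inequality. ∎

## VI. Known Noise Without Clipping

Clipping supplies the boundary values in Step 3. When the evaluation points are known to be uniform on a cube, part (ii) of Lemma 2 makes boundary values unnecessary.

**Theorem 3.** *Let $d\ge2$, $n\ge2$ and $k=n^d$. Let $F:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz. Suppose we observe only the unordered values $y_t\in\partial F(\mu_t)$, where the $\mu_t$ are independent and uniform on $D=[0,1]^d$.*

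*Find a maximum-weight perfect matching between the centres $x$ of the $n^d$ grid cubes and the $y_t$, with weights $x^Ty_t$. Let $\pi_t$ be optimal dual variables, and put $\hat F(x)=\max_t\{x^Ty_t-\pi_t\}$. Then*
$$\mathbb E\min_{c\in\mathbb R}\max_D|\hat F-F-c|\le\kappa_d\,k^{-1/d}(\log k)^{7/4}.$$

*Proof:* By complementary slackness, the $t$'th affine piece touches $\hat F$ at its matched centre. Apply Lemma 2(ii) with $P=F$, $Q=\hat F$ and $r=\max\{W,1/n\}$. Take the $U_t$ from Lemma 1, and let $V_t$ be the cube matched to $t$. Lemma 1 and Jensen's inequality finish the proof. ∎

Suppose that the agent does not clip, and that the errors are independent and known to be uniform on $[-\sigma,\sigma]^m$. Posting $\lambda_t$ uniformly from a finite cubic lattice of spacing $2\sigma$ makes $\mu_t$ uniform on a cube. For $m\ge2$, Theorem 3 then recovers $q$ on that cube up to a constant.

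In the language of optimal transport, Theorem 3 estimates the Brenier potential from the uniform measure to an arbitrary compactly supported target, in the uniform norm.

## VII. Conclusions

When bounded errors do not depend on the posted multipliers and the agent clips to a known box, the attainable accuracy is limited by the average error. For fixed $m$ and zero-mean noise, the minimax gap is $k^{-1/\max\{m,2\}}$ up to logarithms, using constraint values alone.

The guarantee concerns the final mixture, not the actions played while probing. We have not determined the exact logarithmic factor, the best dependence on $m$, or the dependence on $R/\sigma$ when $\sigma\ll R$. The optimal rate for unknown noise without the upper clip is also left open.

## Appendix

### A. Proof of Lemma 2

Put $\ell=(2d+1)r$, $\tau=2000\,d^2(2d+1)^2r$ and $H=P+Q$. Define
$$b(x)=\sum_{j=1}^d\big[H(x+\ell e_j)+H(x-\ell e_j)-2H(x)\big].$$
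Let $\overline u(x)$ and $\underline u(x)$ be the largest and smallest values of $u$ on $\{x,x+re_1,\dots,x+re_d\}$, and let $\gamma=\overline u-\underline u$. Convexity and the Lipschitz bounds give
$$0\le2b\le8d\ell\le\tau,\qquad 0\le\gamma\le2r\le\tau .$$

*1) A local estimate.* We claim that
$$v_i\ge\overline u-2b\ \text{ on }U_i,\qquad v_i\le\underline u+2b\ \text{ on }V_i.\tag{8}$$

Let $x\in U_i$, and choose $a$ within $r$ of $x$ with $P_i(a)=P(a)$. Subtract from $P$ an affine function supporting it at $x$, and call the result $\tilde P$. Then $\tilde P\ge0$ and $\tilde P(x\pm\ell e_j)\le b(x)$. By convexity, $\tilde P\le b(x)$ on the $\|\cdot\|_1$-ball of radius $\ell$ about $x$.

For $x'\in\{x,x+re_1,\dots,x+re_d\}$, this ball contains both $x'$ and $x''=2a-x'$. Since $P_i(x')=2P_i(a)-P_i(x'')\ge2P(a)-P(x'')$,
$$P(x')-P_i(x')\le\tilde P(x')+\tilde P(x'')-2\tilde P(a)\le2b(x).$$
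Thus $v_i\ge P_i(x')-Q(x')\ge u(x')-2b(x)$. For $x\in V_i$, the same argument applied to $Q$ gives $v_i\le P(x')-Q_i(x')\le u(x')+2b(x)$. This proves (8).

*2) Comparing volumes.* We next show that
$$\int_De^{(\overline u-2b)/\tau}\le\int_De^{(\underline u+2b)/\tau}+J,\tag{9}$$
where $J=3+8\cdot3^d$ in case (i) and $J=0$ in case (ii).

In case (ii), the number $\sum_i|U_i|e^{v_i/\tau}=\sum_i|V_i|e^{v_i/\tau}$ lies between the two integrals, by (8).

In case (i), let $\phi(v)=[e^{v/\tau}-1]^+$. On the part of $D$ not covered by the $U_i$ we have $\overline u\le2r$, so the left integrand is at most $3$. Hence the left side of (9) is at most
$$3+\sum_i|U_i|\phi(v_i)\le3+\sum_i|V_i|\phi(v_i)\le3+\int_{[-r,1+r]^d}e^{(\underline u+2b)/\tau}.$$
On $[-r,1+r]^d\setminus D$ we have $u\le2r$, so the last integrand is at most $e^2<8$ there. This proves (9).

Write $E=e^{u/\tau}$. We use $e^s\ge1+s$ for all $s$, and $e^{-s+s'}\le1-s/2+2s'$ for $s,s'\in[0,1]$. These give
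$$e^{(\overline u-2b)/\tau}-e^{(\underline u+2b)/\tau}\ge\frac E\tau\Big(\frac\gamma2-6b\Big).$$
Together with (9),
$$\int_DE\gamma\le12\int_DEb+2\tau J.\tag{10}$$

*3) Summation by parts.* Let $\tilde E$ equal $E$ on $D$ and zero elsewhere, and put
$$T=\sum_{j=1}^d\int_{\mathbb R^d}|\tilde E(x+re_j)-\tilde E(x)|\,dx=T_{\rm in}+T_{\rm bd}.$$
Here $T_{\rm in}$ comes from pairs of points that both lie in $D$. The remainder $T_{\rm bd}$ is the sum of the integrals of $E$ over the $2d$ boundary slabs of width $r$.

Let $G_j(x)=H(x)-H(x-\ell e_j)$, so that $|G_j|\le2\ell$. A shift by $\ell$ consists of $2d+1$ shifts by $r$. Therefore
$$\int_DEb=\sum_j\int\big[\tilde E(x-\ell e_j)-\tilde E(x)\big]G_j(x)\,dx\le2(2d+1)^2rT.$$
Since $|e^s-1|\le2|s|$ for $|s|\le1$, we also have $T_{\rm in}\le(2d/\tau)\int_DE\gamma$. By (10) and the choice of $\tau$,
$$T_{\rm in}\le\frac{T}{40d}+4dJ.\tag{11}$$

*4) Conclusion in case (i).* On the boundary slabs $u\le2r$, so $T_{\rm bd}\le6d$. Then (11) gives $T\le\kappa_d$.

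Let $D'\subseteq D$ be a cube of side $r$ containing a maximiser of $u$ on $D$. Telescoping over the disjoint translates $D'+ire_1$, $i\ge0$, gives $\int_{D'}E\le T$. Hence
$$r^d\exp\big((\max_Du-2r)/\tau\big)\le\kappa_d .$$
Taking logarithms proves (i).

*5) Conclusion in case (ii).* Increasing $r$ by at most a factor of two, we may assume that $1/r$ is an integer. Put $\bar E=\int_DE$.

Slice $D$ into $1/r$ slabs in direction $j$. The integral of $E$ over any slab is at most the mean of these integrals, $r\bar E$, plus the sum of their successive absolute differences. Summing over the $2d$ end slabs gives $T_{\rm bd}\le2dr\bar E+2T_{\rm in}$. With (11) and $J=0$, this yields $T_{\rm in}\le r\bar E/18$.

Now divide $D$ into cubes $\Gamma$ of side $r$, and let $E_\Gamma$ be the average of $E$ on $\Gamma$. Join two independent uniformly chosen cubes by changing one coordinate at a time. Each change is bounded by the total variation along a uniformly distributed grid line. Hence
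$$r^d\sum_\Gamma|E_\Gamma-\bar E|\le r^{d-1}\sum_{\{\Gamma,\Gamma'\}\text{ adjacent}}|E_\Gamma-E_{\Gamma'}|\le\frac{T_{\rm in}}r\le\frac{\bar E}{18}.$$
At least $8/9$ of the cubes therefore have $E_\Gamma\ge\bar E/2$. Since $\bar E\ge r^d\exp((\max_Du-2r)/\tau)$, we get $u\ge\max_Du-\kappa_d\omega(r)$ throughout each of them.

Exchanging $P$ and $Q$ shows that $u\le\min_Du+\kappa_d\omega(r)$ on at least $8/9$ of the cubes. Some cube has both properties, which proves (ii). ∎

### B. Proof of Lemma 3

*1) Edges.* Fix an edge $S$ from $a$ to $a+e_j$. Let $\varphi(s)=F(a+se_j)$, with right derivative $\varphi'$. For $s\in[0,1)$, let $M(s)$ count the $t\in I_S$ with $\mu_t^{(j)}\le s$. Round $t$ contributes with probability $3^{-m}(s+\sigma-\xi_t^{(j)})/A$, so
$$\mathbb EM(s)=N_1(s+\sigma-\bar\xi^{(j)}).$$

Let $Z=\sup_s|M(s)-\mathbb EM(s)|$. Apply Hoeffding's inequality at $s=0,1/k,\dots,(k-1)/k$ and at the left limit at $1$, and use monotonicity between these points. This gives $\mathbb EZ=O(\sqrt{k\log k})$.

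Put $\eta=\|\bar\xi\|+(Z+1)/N_1$. For $\eta<s<1-\eta$ and $i=\lceil N_1(s+\sigma)\rceil$, we have $M(s-\eta)<i\le M(s+\eta)$. Monotonicity of subgradients then gives
$$\varphi'(s-\eta)\le\hat y(s)\le\varphi'(s+\eta).$$
All slopes lie in $[-1,1]$, so
$$\int_0^1|\hat y-\varphi'|\le4\eta+\int_\eta^{1-\eta}\big[\varphi'(s+\eta)-\varphi'(s-\eta)\big]ds\le8\eta .$$
The final bound is trivial if $\eta\ge1/2$. Each edge estimate involves at most $m$ such integrals. Hence the largest error $\Delta_1$ on the edges satisfies
$$\mathbb E\Delta_1\le8m\|\bar\xi\|+\kappa_mA\sqrt{\log k/k}.\tag{12}$$

*2) Properties of Step 3.* Let $S=[0,1]^d$ with $d\ge2$, and let $\delta$ be the largest error on its facets. By induction, $\hat F_S$ is convex and $d$-Lipschitz. Since $F$ is $1$-Lipschitz, $B\le F+\delta$ on $S$ and $|B-F|\le\delta$ on $\partial S$. The definition of $\beta_t$ and (4) give the following facts.

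- On $\partial S$, $\hat F_S=B$.
- If $t$ is matched to $x$, then $\hat\ell_t(x)=\hat F_S(x)$.
- If a centre $x$ is unmatched, then $\hat F_S(x)=B(x)$.
- If $t$ is unmatched, then $\hat\ell_t=B$ at some point of $\partial S$.

Let $\ell_t(x)=F(\mu_t)+y_t^T(x-\mu_t)$. This function supports $F$ at $\mu_t$ and is parallel to $\hat\ell_t$.

*3) The interior samples.* For measurable $U\subseteq(0,1)^d$, we have $\mathbb P(S_t=S,\ \mu_t\in U)=3^{-m}A^{-d}|U|$, whatever $\xi_t$ is. The number $N$ of $t\in I_S$ with $\mu_t$ in the interior of $S$ is therefore binomial with mean $N_d$. Given $N$, these points are independent and uniform.

Let $W$ be as in Lemma 1, with $W=1$ if $N=0$. Set
$$\theta=N^{1/d}/n,\qquad r=W+|\theta-1|+1/n .$$
We claim that
$$\max_S|\hat F_S-F|\le\delta+\kappa_d\,\omega(\min\{r,1\}).\tag{13}$$
If $r>1$, this follows from the boundary values and the Lipschitz bounds. Assume then that $r\le1$, which forces $N\ge1$.

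Dilate the cells of Lemma 1 by $\theta$. This gives disjoint sets $X_t$ of volume $n^{-d}$, each lying within $r$ of $\mu_t$, which partition $[0,\theta]^d$. Put $X_t=\emptyset$ if $\mu_t\in\partial S$. Let $Y_t$ be the grid cube matched to $t$, or $\emptyset$ if there is none. Put $c=\delta+(d+1)r$. We apply Lemma 2(i) twice, dividing all functions by $d$.

First take $P=F$ and $Q=\hat F_S+c$, with pieces $\ell_t$ and $\hat\ell_t+c$, and with $U_t=X_t$ and $V_t=Y_t$. We have $P\le Q$ within $r$ of $\partial S$, so the covering condition holds. If $t$ is matched, then $|X_t|\le|Y_t|$. If it is not, evaluating at a boundary point where $\hat\ell_t=B$ gives $v_t\le\delta-c\le0$.

Next take $P=\hat F_S$ and $Q=F+c$, with pieces $\hat\ell_t$ and $\ell_t+c$, and with $U_t=Y_t$ and $V_t=X_t$. We have $P\le Q$ on $\partial S$ and on every cube with an unmatched centre, so the covering condition holds. If $\mu_t$ is interior, then $|Y_t|\le|X_t|$. If it is not, evaluating at $\mu_t$ gives $v_t\le B(\mu_t)-F(\mu_t)-c\le0$.

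These two applications prove (13).

*4) Expectations.* Suppose $N_d\ge1$. For a binomial variable, $\mathbb E(N+1)^{-1}\le1/N_d$. Lemma 1 and Jensen's inequality thus give $\mathbb EW\le\kappa_dN_d^{-1/d}\log^{3/4}k$. Since $|s^{1/d}-1|\le|s-1|$ for $s\ge0$,
$$\mathbb E|\theta-1|\le\mathbb E|N/N_d-1|+1/n\le2N_d^{-1/d}.$$
Consequently
$$\mathbb E\min\{r,1\}\le\kappa_mAk^{-1/d}\log^{3/4}k .$$
This bound is trivial when $N_d<1$. As $\omega$ is increasing and concave and $A\ge1$, it follows that $\mathbb E\,\omega(\min\{r,1\})\le\kappa_mA\varepsilon_k$ for $2\le d\le m$.

By (13), $\Delta$ is at most $\Delta_1$ plus the sum of the terms $\kappa_d\,\omega(\min\{r,1\})$ over all faces of dimension at least two. With (12), this proves the bound on $\mathbb E\Delta$.

For $m\ge2$, the face $S=K$ gives $h\le W\le\min\{r,1\}$. For $m=1$, every subinterval of $[0,1)$ of length $(2Z+1)/N_1$ contains a sample, so $h\le(2Z+1)/N_1$. In both cases the bound on $\mathbb Eh$ follows. ∎

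### C. Proofs of Theorem 2 and Proposition 1

By scaling $f$ and $g$, we may take $\bar g=1$. Let $a=(R/4,\dots,R/4)$. The first inequality in Theorem 2 follows from (1).

*Theorem 2 for $m\ge2$.* Let the errors be uniform on $[-\sigma,\sigma]^m$, and put $b=\min\{R/5,\sigma(2k)^{-1/m}\}$. Let $C$ be the simplex of mixtures of $2m+1$ actions, with $f$ and $g$ linear.

The first $2m$ actions have $g=-y$ and cost $y^Ta$, where $y\in\{\pm e_1,\dots,\pm e_m\}$. The last action has $g=-y$ and cost $y^Ta-b/2$, where $y=e_1/2$ in one instance and $y=-e_1/2$ in the other. The two dual functions are
$$q_\pm(x)=-\max\Big\{\|x-a\|,\ \frac{b\pm(x^{(1)}-a^{(1)})}2\Big\}.$$
Mixing the actions with $g=-e_j$ equally gives a Slater point. Both instances have $f^\star=-b/3$, with dual optima within $b/3$ of $a$. Assumption 1 therefore holds.

Run the coordinator against the first $2m$ actions alone, with a fixed rule for ties. The cube $\{\|x-a\|\le b\}$ lies in the interior of $K$, so each $\mu_t$ falls in it with conditional probability at most $(b/\sigma)^m$. With probability at least $1/2$, no $\mu_t$ does. Outside this cube the last action is strictly suboptimal, so on this event both instances produce exactly this run.

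It follows that, for one of the two signs, $\pm(\hat\lambda^{(1)}-a^{(1)})\ge0$ with probability at least $1/4$ in the instance with that sign. In that case $q_\pm(\hat\lambda)\le-b/2$. The expected dual error is thus at least $b/24$, which gives the stated bound.

*Theorem 2 for $m=1$.* For $b\le R/5$, take $C=[-1,1]$, $g(z)=z$ and $f_\pm(z)=-(a\pm b)z$. Then
$$q_\pm(x)=-|x-a\mp b|,\qquad f^\star=0.\tag{14}$$
With a fixed rule for ties, the feedback is determined by the sign of $\lambda_t-a+\xi_t\mp b$.

Let the errors have density $p(s)=\sigma^{-1}\cos^2(\pi s/2\sigma)$ on $[-\sigma,\sigma]$. Then
$$\int\big(\sqrt{p(s-b)}-\sqrt{p(s+b)}\big)^2ds\le4b^2\int\big((\sqrt p)'\big)^2=\frac{\pi^2b^2}{\sigma^2}.$$
The two laws of the sequence $(\xi_t\mp b)_{t\le k}$ are therefore within $\pi b\sqrt k/\sigma$ in total variation. The same holds for the two laws of $\hat\lambda$.

Take $b=\min\{R/5,\sigma/(2\pi\sqrt k)\}$. In one of the instances, $\hat\lambda$ lies on the wrong side of $a$ with probability at least $1/4$. The expected error is then at least $b/4$. ∎

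*Proposition 1.* Use the instances (14). At every point, the average of their dual errors is at least $b$. It therefore suffices to make the feedback identical.

For (a), reduce $b$ to $R/5$ if necessary and let $\xi_t=\pm b$ in the instance with that sign.

For (b), take $b=\min\{\sigma/3,R/5\}$. Let $\xi_t=\pm\sigma$ with equal probability when $|\lambda_t-a|\le b$, and let $\xi_t=0$ otherwise. Then $\mu_t$ never lies in $[a-b,a+b]$, so the two instances give the same responses. ∎
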